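# On the best possible convexity of the Perron eigenvalue of pairwise comparison matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of optimal completions of incomplete pairwise comparison matrices rests on the logconvexity of the Perron eigenvalue in the logarithms of the entries. We study how far this property can be strengthened when the entries are arbitrary positive numbers. For matrices of order $n$, we determine the best inequality of the form $\lambda''\ge K_n(\lambda)(\lambda')^2$ up to a factor that tends to 1 as $n\to\infty$, uniformly in $\lambda$. It follows that the least exponent $\alpha$ for which the power $CI^\alpha$ of Saaty's consistency index is convex is $1-(27/8+o(1))n^{-1/3}$. We also show that $\sqrt{CI}$ is convex for every $n\le 64$ and is not convex for any $n\ge115$. The orders in between remain open.

**Keywords:** Incomplete pairwise comparison matrix, Perron eigenvalue, Consistency index, Logconvexity

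## 1 Introduction

A pairwise comparison matrix of order $n\ge3$ is a positive matrix $\mathbf A=[a_{ij}]$ with $a_{ij}a_{ji}=1$. Its Perron eigenvalue satisfies $\lambda_{max}\ge n$, and Saaty [13] measures its inconsistency by

$$CI=\frac{\lambda_{max}-n}{n-1}.$$

When some comparisons are missing, they can be chosen so as to minimize $CI$. See [5] for a recent survey.

Kingman [12] proved that the Perron eigenvalue of a matrix with logconvex entries is logconvex. Aupetit and Genest [1] applied this to one variable comparison, and Bozóki, Fülöp and Rónyai [3, Proposition 1] to any number of them. Thus, along every line in the space of logarithmic entries,

$$\lambda''\ge\frac{(\lambda')^2}{\lambda}.\tag{1}$$

The eigenvalue uniqueness theorem and the algorithm of [3] are built on (1). The same convexity is used for reducing inconsistency [2] and for bounding the inconsistency of aggregated judgements [4, 11]. For geometric means of general nonnegative matrices, see [6]. We know of no earlier improvement of the coefficient $1/\lambda$ for pairwise comparison matrices of general order.

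There is reason to expect one. Inequality (1) makes no use of reciprocity. Moreover, the optimal value of the Logarithmic Least Squares problem is the square of a seminorm of the logarithmic entries, so its square root is convex (compare [7]). One may ask whether $\sqrt{CI}$ is convex too. This would replace $1/\lambda$ in (1) by $1/(2(\lambda-n))$, which is much larger for nearly consistent matrices.

Our first result (Section 3) concerns the best coefficient $K_n(\lambda)$ that can replace $1/\lambda$ in (1). We determine it asymptotically on the whole range $\lambda>n$. With $u=\lambda-n$, the formula gives in particular

$$K_n(\lambda)\sim\begin{cases}1/(2u)&\text{if } u\le\tfrac32\sqrt{3n},\\ 729n/(128u^3)&\text{if } n^{1/2}\ll u\ll n^{2/3},\\ 1/\lambda&\text{if } u\gg n^{2/3}.\end{cases}$$

The lower bound is a refinement of Kingman's inequality for reciprocal matrices. Beyond the first range, the matching examples consist of one highly inconsistent triad and an evenly inconsistent block of order $n-3$.

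Our second result (Section 4) is that the least exponent making $CI^\alpha$ convex is $1-(27/8+o(1))n^{-1/3}$.

Our third result (Section 5) is that $\sqrt{CI}$ is convex for $n\le64$, which includes the usual sizes in multi-attribute decision making, and is not convex for $n\ge115$. For $n\le 64$ this gives a sharper bound on the inconsistency of aggregated complete or incomplete matrices.

As in [3], no bound is imposed on the ratio scale. The examples behind the negative results contain entries of order $n$. Bounded scales are discussed in Remark 2.

## 2 Convex transforms of the Perron eigenvalue

### 2.1 Complete and incomplete matrices

Every pairwise comparison matrix has the form $[e^{y_{ij}}]$ with $[y_{ij}]$ real and skew-symmetric. *Convexity always refers to the variables $y_{ij}$.* A *line* is a family

$$\mathbf B(t)=[e^{y_{ij}+th_{ij}}],\qquad t\in\mathbb R,$$

with $[y_{ij}]$ and $[h_{ij}]$ skew-symmetric. Its Perron eigenvalue $\lambda(t)$ is simple, so $\lambda(t)$ and the normalized left and right Perron vectors are real analytic in $t$. We write $\lambda,\lambda',\lambda''$ for the values at $t=0$.

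The completions of an incomplete matrix form an affine subspace in these variables. Hence convexity on the whole space implies convexity in the missing entries.

Conversely, the linear map $y_{ij}\mapsto y_{ij}+y_{1i}-y_{1j}$ is a diagonal similarity. It sends each matrix to a completion of the incomplete matrix whose known comparisons are $a_{1j}=1$, $j=2,\dots,n$. Therefore every counterexample below is also a counterexample for an incomplete matrix with a connected graph.

### 2.2 The convexity modulus

**Definition 1.** For $\lambda>n$, let $K_n(\lambda)$ be the infimum of $\lambda''/(\lambda')^2$ over all lines of order $n$ with $\lambda(0)=\lambda$ and $\lambda'\ne0$.

By (1), $K_n(\lambda)\ge1/\lambda$. The function $K_n$ decides which smooth increasing transforms of $\lambda_{max}$ are convex.

**Proposition 1.** Let $\varphi$ be continuous on $[n,\infty)$ and twice continuously differentiable, with $\varphi'>0$, on $(n,\infty)$. Then $\varphi(\lambda_{max})$ is convex on the matrices of order $n$ if and only if $-\varphi''/\varphi'\le K_n$ on $(n,\infty)$.

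**Proof of Proposition 1:** At a point with $\lambda>n$, the second derivative along a line is $\varphi'\lambda''+\varphi''(\lambda')^2$. Since $\lambda''\ge0$, this is nonnegative on all lines exactly when the stated condition holds.

It remains to consider points with $\lambda=n$. A nonconstant $\lambda(t)$ is convex, analytic and at least $n$, so it equals $n$ at no more than one point $t_0$. Under the condition, $\varphi(\lambda(t))$ is continuous, convex on each side of $t_0$, and minimal at $t_0$. It is therefore convex. $\square$

**Example 1.** A single missing comparison shows that any improvement must depend on $n$. Let $a_{12}=a_{23}=n$, let $a_{31}=ne^{3s}$ be the variable entry, and let $a_{ij}=1$ whenever $\max\{i,j\}>3$. Fix $s$.

Conjugation by $\mathrm{diag}(1,e^s,e^{2s},1,\dots,1)$ makes the leading $3\times3$ block circulant, with row sum $P=1+ne^s+e^{-s}/n$. The two diagonal blocks have Perron eigenvalues and spectral norms $P$ and $n-3$. The off-diagonal blocks have norm $O(\sqrt n)$. Hence

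$$\max\{P,n-3\}\le\lambda_{max}\le\max\{P,n-3\}+O(\sqrt n),$$

and $\lambda_{max}/n\to\max\{1,e^s\}$.

Suppose that $\psi$ is continuous and $\psi(\lambda_{max}/n)$ is convex for all $n$. Passing to the limit, $\psi(e^s)$ is convex and nondecreasing for $s\ge0$. So the convexity of $\psi(\lambda_{max}/n)$ already follows from (1).

## 3 The convexity modulus of large matrices

For $u>0$ let

$$\Psi_n(u)=\max_{0\le g\le u}\Big(1+\frac{g^2}{3n}\Big)\Big(2u-\frac{3g}2\Big).\tag{2}$$

The product $g^2(2u-3g/2)$ is largest at $g=8u/9$, so

$$\max\Big\{2u,\frac{128u^3}{729n}\Big\}\le\Psi_n(u)\le2u+\frac{128u^3}{729n}.\tag{3}$$

The expression maximized in (2) can be written as

$$2u+\frac{g}{3n}\Big[g\Big(2u-\frac{3g}2\Big)-\frac{9n}2\Big].$$

The bracket increases up to $g=2u/3$, where it attains its maximum $2u^2/3-9n/2$. Consequently $\Psi_n(u)=2u$ if $u^2\le27n/4$. If $u^2>27n/4$, every maximizer satisfies

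$$g\ge 2u/3>\sqrt{3n}.\tag{4}$$

**Theorem 1.** As $n\to\infty$, uniformly in $\lambda>n$,

$$K_n(\lambda)=(1+o(1))\Big(\frac1\lambda+\frac1{\Psi_n(\lambda-n)}\Big).$$

The proof uses three lemmas. They hold for finite $n$ and will be needed again in Section 5.

### 3.1 A refinement of Kingman's inequality

We first make the left and right Perron vectors equal by a diagonal similarity. This is a known device in the study of symmetric parts of nonnegative matrices; compare [8]. The scaling vector has been studied as a weight vector by Furtado and Johnson [9].

Fix a line, with right and left Perron vectors $\mathbf w(t)$ and $\mathbf v(t)$. Put

$$z_i(t)=\tfrac12\log\frac{w_i(t)}{v_i(t)},\qquad s_{ij}(t)=y_{ij}+th_{ij}-z_i(t)+z_j(t).$$

The vector with coordinates $\sqrt{w_i(t)v_i(t)}$ is both a left and a right Perron vector of $[e^{s_{ij}(t)}]$. Hence $\lambda(t)$ is the largest eigenvalue of the symmetric matrix $[\cosh s_{ij}(t)]$.

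Let $\mathbf r$ be this common Perron vector at $t=0$, normalized by $\sum_i r_i=\lambda$. Let $\nu_i=r_i/\lambda$, and denote averages with respect to this probability vector by

$$\langle f\rangle=\sum_i\nu_if_i,\qquad \langle\!\langle f\rangle\!\rangle=\sum_{i,j}\nu_i\nu_jf_{ij}.$$

With $S_{ij}=\cosh s_{ij}(0)$ and $T_{ij}=\sinh s_{ij}(0)$, the eigenvector equations read

$$\sum_j\nu_jS_{ij}=r_i,\qquad\sum_j\nu_jT_{ij}=0.\tag{5}$$

In particular $r_i\ge1$. Let $q_i=1/r_i$, and define

$$\mu=\langle q\rangle=\frac n\lambda,\qquad \sigma^2=\langle q^2\rangle-\mu^2,\qquad\rho=\langle r\rangle,\qquad\Delta=1-\mu^2-\Big(1+\frac1{2\mu}\Big)\sigma^2.$$

**Lemma 1.** If $\lambda'\neq0$, then $\Delta>0$ and

$$\frac{\lambda''}{(\lambda')^2}\ge\frac1\lambda\Big(1+\frac{\mu}{\rho\Delta}\Big).$$

**Proof of Lemma 1:** Put $\ell=\lambda'/\lambda$, and let $\xi\in\mathbb R^n$ satisfy $\langle r\xi\rangle=0$. Rayleigh's inequality for the vector with coordinates $\nu_i(1+t\xi_i)$ gives

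$$\frac{\lambda(t)}{\lambda}\big(\rho+t^2\langle r\xi^2\rangle\big)\ge\langle\!\langle(1+t\xi_i)(1+t\xi_j)\cosh s_{ij}(t)\rangle\!\rangle,$$

with equality at $t=0$. We compare first and second derivatives at 0. Since $s_{ij}''=z_j''-z_i''$, (5) gives $\langle\!\langle Ts''\rangle\!\rangle=0$. We obtain $\rho\ell=\langle\!\langle Ts'\rangle\!\rangle$ and

$$\rho\frac{\lambda''}\lambda\ge\langle\!\langle S_{ij}(s'_{ij})^2+2(\xi_i+\xi_j)T_{ij}s'_{ij}-S_{ij}(\xi_i-\xi_j)^2\rangle\!\rangle.\tag{6}$$

For an arbitrary real $c$, choose

$$\theta_i=\ell+c\mu q_i,\qquad\eta=\ell+\frac{c\mu}\rho,\qquad\xi_i=\frac{\eta-\theta_i}2.$$

Then $\langle r\xi\rangle=0$. Write $\theta_{ij}=(\theta_i+\theta_j)/2$ and $q_{ij}=(q_i+q_j)/2$. We have

$$\xi_i+\xi_j=\eta-\theta_{ij},\qquad(\xi_i-\xi_j)^2=\tfrac12(\theta_i^2+\theta_j^2)-\theta_{ij}^2.$$

Completing the square and using $T_{ij}^2=S_{ij}^2-1$ gives

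$$S_{ij}(s'_{ij})^2-2\theta_{ij}T_{ij}s'_{ij}\ge-\theta_{ij}^2(S_{ij}-1/S_{ij}).$$

Thus (6) implies

$$\rho\frac{\lambda''}\lambda\ge2\eta\rho\ell-\langle r\theta^2\rangle+\langle\!\langle\theta_{ij}^2/S_{ij}\rangle\!\rangle=\rho\ell^2-c^2\mu^3+\langle\!\langle\theta_{ij}^2/S_{ij}\rangle\!\rangle.\tag{7}$$

To estimate the last term, note that $\langle\!\langle q_{ij}\rangle\!\rangle=\mu$ and $\langle\!\langle q_{ij}^2\rangle\!\rangle=\mu^2+\sigma^2/2$. Since $S_{ij}\ge1$, we also have

$$\langle\!\langle S_{ij}q_{ij}^2\rangle\!\rangle=\langle rq^2\rangle-\tfrac14\langle\!\langle S_{ij}(q_i-q_j)^2\rangle\!\rangle\le\mu-\sigma^2/2.$$

Averaging the inequality $\theta_{ij}^2/S_{ij}\ge2cq_{ij}\theta_{ij}-c^2S_{ij}q_{ij}^2$ now yields

$$\langle\!\langle\theta_{ij}^2/S_{ij}\rangle\!\rangle\ge2c\mu\ell+2c^2\mu(\mu^2+\sigma^2/2)-c^2(\mu-\sigma^2/2).$$

Together with (7), this gives

$$\rho\Big(\frac{\lambda''}\lambda-\ell^2\Big)\ge\mu(2c\ell-c^2\Delta)\qquad\text{for all real }c.$$

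As $\ell\ne0$, the right-hand side is bounded above only if $\Delta>0$. Taking $c=\ell/\Delta$ proves the lemma. $\square$

Lemma 1 is weak when $\rho$ is large, that is, when $\mathbf r$ has a few large coordinates. The next lemma limits this concentration. Put

$$R=\max_ir_i,\qquad L=\mu R,\qquad V=\mu\rho-1.$$

The Cauchy–Schwarz inequality gives $V\ge0$, and $R\ge\rho$ gives $L\ge1+V$.

**Lemma 2.** We have

$$\mu^2V\le\sigma^2(L-V),\tag{8}$$

$$(3R+1)(R-1)\le\lambda(\rho-\mu)=\frac\lambda\mu(V+1-\mu^2).\tag{9}$$

**Proof of Lemma 2:** For (8) we may assume $V>0$, so that $L>1$. The Cauchy–Schwarz inequality with the weights $\nu_i(R-r_i)$ gives

$$\langle R-r\rangle\,\langle(R-r)q^2\rangle\ge\langle(R-r)q\rangle^2,$$

that is, $(R-\rho)\big(R\sigma^2+\mu(L-1)\big)\ge(L-1)^2$. Since $\mu(R-\rho)=L-1-V$, this is equivalent to

$$L(L-1-V)\sigma^2\ge\mu^2(L-1)V.$$

Now (8) follows from $L(L-1-V)\le(L-1)(L-V)$.

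For (9), suppose that $r_1=R$, and write $m_{ij}=e^{s_{ij}(0)}$. For $j\ne1$, the two eigenvector equations, reciprocity and the Cauchy–Schwarz inequality give

$$(\lambda r_j-Rm_{j1})(\lambda r_j-Rm_{1j})=\Big(\sum_{k\ne1}m_{jk}r_k\Big)\Big(\sum_{k\ne1}m_{kj}r_k\Big)\ge(\lambda-R)^2.$$

After expansion, this says that $\lambda(r_j^2-1)\ge2R(S_{1j}r_j-1)$. Summing over $j\ne1$ and using $R+n-1\le\lambda$, we get

$$\lambda\sum_{j\ne1}(r_j^2-1)\ge2R\big(\lambda R-R-(n-1)\big)\ge2\lambda R(R-1).$$

Hence $\lambda(\rho-\mu)=\sum_j(r_j^2-1)\ge R^2-1+2R(R-1)$, which is (9). $\square$

### 3.2 The examples

For $m\ge3$, put $D_m=2\lfloor(m-1)/2\rfloor$. Let $\mathbf C_m(a)$ be the circulant pairwise comparison matrix whose $(i,j)$ entry is $e^a$ if $j-i\in\{1,\dots,D_m/2\}$ modulo $m$. The transposed entries are $e^{-a}$, and all others are 1. Matrices of this regular tournament type also occur in the study of the largest possible $\lambda_{max}$ on a bounded scale [1].

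Every row sum of $\mathbf C_m(a)$ is $Q=m+\beta$, where $\beta=D_m(\cosh a-1)$. If $\beta>0$ and $a$ varies affinely with $t$, then $Q'$ can be prescribed arbitrarily, and

$$Q''=\frac{(Q')^2}{\kappa_m(\beta)},\qquad\kappa_m(\beta)=\frac{\beta(\beta+2D_m)}{\beta+D_m}.\tag{10}$$

Taking $m=n$, we see that

$$K_n(n+u)\le\frac1{2u}+\frac1{2(u+2D_n)}\le\frac1{2u}+\frac1{n+u}.\tag{11}$$

For larger $u$, two such blocks are needed.

**Lemma 3.** Let $m=n-3\ge3$, $\lambda>n$ and $g>0$. Suppose that $P=\lambda-3m/g>3$ and $\beta=\lambda-m-g>0$. Put $W=g^2/(3m)$. Then for every real $\zeta$,

$$K_n(\lambda)\le\frac1{1+W}\left[\frac{(W+\zeta)^2}{W\kappa_3(P-3)}+\frac{(1-\zeta)^2}{\kappa_m(\beta)}+\frac{2\zeta^2}g\right].$$

**Proof of Lemma 3:** Consider

$$\begin{pmatrix}\mathbf C_3(a_1)&\mathbf J\\ \mathbf J^T&\mathbf C_m(a_2)\end{pmatrix},$$

where $\mathbf J$ is the $3\times m$ all-ones matrix and $a_1,a_2$ are affine in $t$. Let $P(t)$ and $Q(t)$ be the row sums of the diagonal blocks. The Perron vector is constant on each block, and $\lambda(t)$ is the larger root of

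$$(\lambda(t)-P(t))(\lambda(t)-Q(t))=3m.$$

Choose $a_1,a_2$ so that

$$P(0)=P,\qquad Q(0)=m+\beta,\qquad P'=1+\zeta/W,\qquad Q'=1-\zeta.$$

Then $\lambda(0)=\lambda$. One differentiation gives $W(\lambda'-P')+(\lambda'-Q')=0$, so $\lambda'=1$. A second differentiation gives

$$(1+W)\lambda''=WP''+Q''+2\zeta^2/g.$$

Now apply (10) to both blocks. $\square$

### 3.3 Proof of Theorem 1

Write $u=\lambda-n$ and $\Psi=\Psi_n(u)$. All $o(1)$ terms below are bounded by functions of $n$ alone that tend to zero.

*Lower bound.* If $u\ge n^{3/4}$, then $1/\Psi=o(1/\lambda)$ by (3), and (1) suffices.

Let $u<n^{3/4}$, so that $\mu=1-o(1)$. Take any line with $\lambda'\ne0$, and put $g=\lambda\sigma^2$. Since $0<q_i\le1$, we have $\sigma^2\le\mu(1-\mu)$. Therefore

$$0\le g\le u,\qquad 0<\lambda\Delta\le2u-3g/2.$$

By Lemma 2,

$$nV\le gR,\qquad3(R-1)^2\le(\lambda V+2u)/\mu.$$

If $V\ge n^{-1/8}$, the second inequality gives $R\le(1+o(1))\sqrt{nV/3}$. The first then gives $V\le(1+o(1))g^2/(3n)$. If $V<n^{-1/8}$, then $V=o(1)$. In both cases

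$$\rho=\frac{1+V}\mu\le(1+o(1))\Big(1+\frac{g^2}{3n}\Big).$$

Hence $\rho\lambda\Delta\le(1+o(1))\Psi$, and Lemma 1 gives the lower bound.

*Upper bound.* If $\Psi=2u$, use (11). Otherwise let $g$ be a maximizer in (2). By (4), Lemma 3 applies for large $n$, with

$$W\ge\frac{g^2}{3n}\ge1,\qquad\beta=u+3-g,\qquad\kappa_3(P-3)=(1-o(1))\lambda.$$

Choosing $\zeta=g/(g+2\kappa_m(\beta))\in(0,1)$, we obtain

$$K_n(\lambda)\le(1+o(1))\Big(\frac1\lambda+\frac1{W\lambda}\Big)+\frac1{(1+W)(\kappa_m(\beta)+g/2)}.\tag{12}$$

If $u\ge n^{3/4}$, then $1/W=o(1)$ by (4). The last term of (12) is at most $6n/g^3=o(1/\lambda)$.

If $u<n^{3/4}$, then $\kappa_m(\beta)=(2-o(1))\beta$, so $\kappa_m(\beta)+g/2\ge(1-o(1))(2u-3g/2)$. The last term of (12) is then at most $(1+o(1))/\Psi$. Moreover $\Psi\le2u(1+W)\le4uW$, so $1/(W\lambda)\le4u/(\lambda\Psi)=o(1/\Psi)$.

In both cases (12) gives the upper bound. $\square$

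## 4 Powers of the consistency index

By Proposition 1, for $\alpha>0$ the function $CI^\alpha$ is convex on the matrices of order $n$ if and only if $\alpha\ge\alpha_n$, where

$$\alpha_n=1-\inf_{u>0}uK_n(n+u).\tag{13}$$

Letting $u\to0$ in (11) shows that $\alpha_n\ge1/2$ for every $n$.

**Theorem 2.** As $n\to\infty$,

$$\alpha_n=1-\Big(\frac{27}8+o(1)\Big)n^{-1/3}.$$

**Proof of Theorem 2:** Since Theorem 1 is uniform, it suffices to minimize

$$f(u)=n^{1/3}\Big(\frac u{n+u}+\frac u{\Psi_n(u)}\Big).$$

Write $u=sn^{2/3}$. For $s\ge4$, the first summand gives $f\ge4-o(1)$. For $s\le1$, the second summand and (3) give $f\ge729/128-o(1)$. For $1\le s\le4$, (3) gives, uniformly,

$$f=s+\frac{729}{128s^2}+o(1).$$

The main term is smallest at $s=9/4$. Its value there is $27/8$, which is less than both $4$ and $729/128$. $\square$

**Remark 1.** The examples that determine $\alpha_n$ asymptotically have $CI\sim\frac94n^{-1/3}$. So the asymptotic formula is unchanged if convexity is required only on the set $CI\le\varepsilon$, for any fixed $\varepsilon>0$.

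**Remark 2.** Unbounded entries are necessary for $\alpha_n\to1$. Suppose that all entries lie in $[1/M,M]$. Then the ratio of two coordinates of either Perron vector is at most $M^2$, so $S_{ij}\le M^3$ and $\rho\le M^3$. Since $\Delta\le1-\mu^2$, Lemma 1 gives

$$\frac{u\lambda''}{(\lambda')^2}\ge1-\mu+\frac{\mu}{\rho(1+\mu)}\ge\frac1{2M^3}.$$

Thus $CI^{\,1-1/(2M^3)}$ is convex on this scale for every $n$. We do not claim that this exponent is optimal.

## 5 The square root of the consistency index

**Theorem 3.** For $3\le n\le64$, the function $\sqrt{CI}$ is convex, and hence $\alpha_n=1/2$. For every $n\ge115$, it is not convex.

**Proof of Theorem 3:** By (13), we must decide whether $2uK_n(n+u)\ge1$ for all $u>0$.

*The case $n\le64$.* Suppose that $u>0$ and $2u\lambda''<(\lambda')^2$ on some line. Lemma 1 gives

$$2(1-\mu)\Big(1+\frac{\mu^2}{(1+V)\Delta}\Big)<1.\tag{14}$$

In particular $1/2<\mu<1$. Put

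$$b=\frac{1-\mu}{(1+\mu)(2\mu-1)}>0,\qquad\gamma=\frac{\mu(1+2\mu)}{2(1-\mu^2)}>\frac23.$$

Inequality (14) says that $\Delta>(1-\mu^2)(1+b)/(1+V)$, or equivalently

$$\frac{1+2\mu}{2\mu}\,\sigma^2<(1-\mu^2)\frac{V-b}{1+V}.$$

Hence $V>b$, and (8) yields $L-V>\gamma V(1+V)/(V-b)$. With $F=\gamma(1+b)$ and $G=b(\gamma-\frac12)$, this becomes

$$L-\frac32V>F+G+\frac{G(V-b)}b+\frac{Fb}{V-b}\ge(\sqrt F+\sqrt G)^2.\tag{15}$$

We bound the right-hand side in terms of $\tau=u/n=1/\mu-1\in(0,1)$. Substitution gives

$$\frac1F=\frac{\tau(1-\tau)(2+\tau)^2}{3+\tau}=\tau-\tau^3+\frac{\tau(1-\tau)}{3+\tau},\qquad G=\frac{(1+\tau)(3-\tau-\tau^2)}{2(1-\tau)(2+\tau)^2}.$$

The first form of $1/F$ shows that $F$ decreases on $(0,1/2]$. The second shows that $1/F\le2/(3\sqrt3)+1/14<1/2.19$ on $[1/2,1)$. The function $G$ increases on $(0,1)$, because

$$\frac{d\log G}{d\tau}=\frac{2-2\tau+\tau^2}{(1-\tau)(3-\tau-\tau^2)}-\frac\tau{(1+\tau)(2+\tau)}\ge\frac23-\frac12.$$

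Evaluation at the endpoints gives Table 1.

| $\tau$ | $F\ge$ | $G\ge$ | $\sqrt F+\sqrt G>$ |
|---|---|---|---|
| $(0,1/3]$ | $135/49$ | $3/8$ | $2.27$ |
| $[1/3,3/7]$ | $686/289$ | $23/49$ | $2.22$ |
| $[3/7,1/2]$ | $56/25$ | $585/1156$ | $2.208$ |
| $[1/2,1)$ | $2.19$ | $27/50$ | $2.21$ |

*Table 1. Lower bounds for the quantities in (15)*

Since $2.208^2>39/8$, (15) gives $V<2L/3-13/4$. Multiplying (9) by $\mu^2$, we obtain

$$3L^2-2\mu L-\mu^2\le n(V+1-\mu^2)<64\Big(\frac{2L}3-\frac94-\mu^2\Big).$$

Thus

$$3L^2-2\Big(\mu+\frac{64}3\Big)L+144+63\mu^2<0.$$

This quadratic in $L$ must have a positive discriminant, which means that

$$188\mu^2-\frac{128}3\mu-\frac{208}9<0.$$

The left-hand side equals $23/9$ at $\mu=1/2$ and increases for $\mu\ge1/2$. This is a contradiction.

*The case $n\ge115$.* Write $m=n-3=7k$ with real $k\ge16$. Apply Lemma 3 with $\lambda=11k$, $g=3k$ and $\zeta=0.36$. Then

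$$u=4k-3,\qquad P=11k-7,\qquad\beta=k,\qquad W=\frac{3k}7\ge\frac{48}7.$$

We have

$$\kappa_3(P-3)=11k-8-\frac4{11k-8}\ge11k-\frac{33}4=\frac{11}8\cdot2u.$$

Also $D_m\ge7k-2\ge55k/8$, so $\kappa_m(k)\ge118k/63$. It follows that

$$\frac{(W+\zeta)^2}W<W+0.739,\qquad\frac{(1-\zeta)^2}{\kappa_m(k)}+\frac{2\zeta^2}g<\frac{0.3051}k.$$

Therefore

$$(1+W)\,2uK_n(\lambda)<\frac8{11}(W+0.739)+0.3051\Big(8-\frac6k\Big)<1+W+\Big(1.979-\frac{9k}{77}-\frac{1.83}k\Big).$$

The sum $9k/77+1.83/k$ increases for $k\ge16$ and exceeds $1.984$ at $k=16$. So the last bracket is negative, and $2uK_n(\lambda)<1$. $\square$

For an incomplete matrix $\mathbf A$, let $CI^*(\mathbf A)$ be the least consistency index of a completion. The minimum is attained for every pattern of known entries [3, Theorem 3]. For a complete matrix, $CI^*=CI$.

**Corollary 1.** Let $\mathbf A_1,\dots,\mathbf A_p$ have order $3\le n\le64$ and the same set of known positions. Let $\mathbf A$ be their entrywise geometric mean with nonnegative weights $\omega_1,\dots,\omega_p$ of sum 1. Then

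$$\sqrt{CI^*(\mathbf A)}\le\sum_{j=1}^p\omega_j\sqrt{CI^*(\mathbf A_j)}.$$

For arbitrary $n$, the inequality holds with the exponent $\alpha_n$ in place of $1/2$. For complete matrices it fails with every smaller positive exponent.

**Proof of Corollary 1:** The weighted geometric mean of optimal completions of the $\mathbf A_j$ is a completion of $\mathbf A$. Apply the convexity of $CI^{\alpha_n}$ and Theorem 3. The last claim follows from the characterization (13). $\square$

**Example 2.** Two decision makers compare nine alternatives. Their consistency ratios $CR=CI/RI$, with the random index $RI=1.45$, are $0.01$ and $0.25$. Their matrices are aggregated by the unweighted geometric mean, as is customary [10].

The convexity of $CI$ bounds the consistency ratio of the group by $0.13$, and logconvexity bounds it by about $0.122$. Corollary 1 gives $((0.1+0.5)/2)^2=0.09$. Only the last bound shows that the aggregated matrix meets Saaty's threshold of $0.1$.

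## 6 Conclusion

On unrestricted ratio scales, logconvexity is the strongest convexity property of $\lambda_{max}/n$ that is valid for all orders, in the sense of Example 1. Once the order is taken into account, reciprocity gives more. Theorem 1 determines the gain asymptotically at every level of inconsistency, and Theorem 2 gives the asymptotics of the best exponent of $CI$. For $n\le64$ the best exponent is exactly $1/2$.

We have not decided whether $\sqrt{CI}$ is convex for $65\le n\le114$. It is also open whether it is convex for every $n$ when all entries lie in $[1/9,9]$.
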